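# Sublinear dependence on κ in corrected primal-dual affine scaling algorithms for smooth nonlinear $P_*(\kappa)$ complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider nonlinear complementarity problems in $n$ variables whose Jacobian is a $P_*(\kappa)$ matrix on the nonnegative orthant. The mapping is assumed to satisfy the smoothness condition of Jansen, Roos, Terlaky and Yoshise, with constant $\gamma$, on a fixed wide neighborhood of the central path. We add regularized least squares correctors to their primal-dual affine scaling algorithms. Given $\kappa$, $\gamma$ and a starting point strictly inside the neighborhood, the resulting method reaches precision $\epsilon$ in
$$\mathcal O\Big(\Big[\gamma\sqrt{n(1+\kappa)}+\sqrt{1+\gamma}\,\min\big\{n^{1/2}(1+\kappa)^{3/4},\;n^{5/6}(1+\kappa)^{7/12}\big\}\Big]L\Big)$$
iterations, where $L$ is logarithmic in $1/\epsilon$ and in the starting data. An iteration needs $\mathcal O(\ln\ln(16+\kappa))$ Jacobian evaluations and matrix factorizations. To our knowledge, bounds sublinear in $\kappa$ were previously available only for linear mappings.

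## 1 Introduction

The nonlinear complementarity problem (NCP) covers the optimality conditions of convex programming and many equilibrium models. When the mapping is not monotone, the complexity theory of interior point methods rests mainly on the class of $P_*(\kappa)$ matrices of Kojima et al. [7]. The least admissible $\kappa$ is called the handicap. It can be exponential in the size of the data (de Klerk and E.-Nagy [6]), so its exponent can be the decisive part of an iteration bound.

We write $\bar\kappa=1+\kappa$. For the linear complementarity problem (LCP), the best bound was for a long time $\mathcal O(\sqrt n\,\bar\kappa)$ iterations per halving of the complementarity; see [7] and Miao [9]. E.-Nagy and Végh [1] showed that the handicap can be replaced by its best value under row scaling, at the price of polynomial factors. The linear dependence itself was broken only recently by Ma, Végh and Vladu [8], who obtained $\mathcal O(\min\{\sqrt n\,\bar\kappa,\ n^{9/8}\bar\kappa^{1/2}\})$. They analyze Newton's method in a weighted norm derived from a theorem of Rump [14]. Their result concerns linear mappings.

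Complexity results for NCPs require a smoothness condition. For monotone mappings we mention self-concordance (Nesterov and Nemirovskii [11]) and the scaled Lipschitz condition (Zhu [17], Potra and Ye [13]). Jansen, Roos, Terlaky and Yoshise [4] introduced a condition with two constants $\gamma$ and $\Theta$ that does not presuppose monotonicity. They used it to extend the affine scaling family of [2] to mappings with $P_*(\kappa)$ Jacobians. For a fixed order of scaling $r>0$ and a fixed wide neighborhood, their main result [4, Theorem 4.6 and Corollary 4.7] is the iteration bound
$$\mathcal O\Big(\max\Big\{\frac{\sqrt n}{\Theta},\ \gamma\, n\,\bar\kappa^{1/2},\ n\,\bar\kappa\Big\}\ln\frac{(x^0)^Ts^0}{\epsilon}\Big).\tag{1}$$
Zhao and Han [16] and Peng et al. [12] later analyzed other methods for nonlinear $P_*(\kappa)$ problems under related smoothness conditions. As far as we know, all bounds for such problems grow at least linearly in $\kappa$.

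In this paper we keep the two conditions that [4] places on the mapping and add correctors to the algorithm. The maximum in (1) can then be replaced by
$$\gamma\sqrt{n\bar\kappa}+\sqrt{1+\gamma}\,\min\{n^{1/2}\bar\kappa^{3/4},\ n^{5/6}\bar\kappa^{7/12}\},$$
and also by $\gamma\sqrt{n\bar\kappa}+n\bar\kappa^{2/3}$. The logarithm acquires a term that measures how close the starting point is to the boundary of the neighborhood. The constant $\Theta$ disappears, unless the starting point is on that boundary, in which case it enters the logarithm only. An iteration consists of $\mathcal O(\ln\ln(16+\kappa))$ predictor-corrector rounds.

A gain of $\sqrt n$ over (1) is to be expected from a target-following scheme such as that of Jansen et al. [3]. The main point is the exponent of $\kappa$. For $\gamma=0$ our analysis gives the exponent $1/2$ of [8]. For fixed $\gamma>0$ it gives $7/12$, and we do not know whether this is best possible.

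The difficulty is that the inverse of the Newton matrix may magnify an error by a factor $\sqrt{\bar\kappa}$. The error term $\Delta x\Delta s$ of a linear problem has a componentwise structure that limits this effect. The error caused by a nonlinear mapping may point in any direction. We therefore show that close to the Newton point there is a feasible point that almost attains the target, and we use this to justify correctors that are kept short by regularization. The first is a Levenberg–Marquardt step, analyzed by comparison with a nearby point as in Yamashita and Fukushima [15]. The second linearizes the mapping but retains the complementarity products, in the spirit of Josephy [5]. It leaves a residual that is cubic in the length of the correction. The weights used along the way come from [8, 14].

Section 2 states the problem and fixes the notation. Section 3 studies the search mapping independently of any algorithm. Section 4 presents the algorithms and proves the complexity bounds. Section 5 comments on the smoothness condition and gives an example.

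## 2 Problem statement

Let $f:\mathbb R^n\to\mathbb R^n$ be a $C^1$ mapping. We study the problem

$$(CP)\qquad\text{find }(x,s)\ge0\text{ with }s=f(x)\text{ and }x^Ts=0.$$

**Definition 2.1** *A matrix $M$ belongs to $P_*(\kappa)$, where $\kappa\ge0$, if*
$$\xi^TM\xi\ \ge\ -4\kappa\sum_{i=1}^n\max\{0,\xi_i(M\xi)_i\}\qquad\text{for all }\xi\in\mathbb R^n.$$

The following condition is in force in all that follows.

**Condition 2.2** *There is a $\kappa\ge0$ such that $\nabla f(x)\in P_*(\kappa)$ for every $x\ge0$.*

Products, quotients, powers, absolute values and positive parts of vectors are taken componentwise. We write $e$ for the all-one vector, $e_j$ for the unit vectors and $\|\cdot\|$ for the Euclidean norm.

We always keep $s=f(x)$, so an iterate is determined by $x$. We call $x$ *interior* if $x>0$ and $f(x)>0$, and we put $w(x)=xf(x)$. For $w>0$ let $\omega(w)=(w_{\min}/w_{\max})^{1/2}$. For $\rho\in(0,1)$ the wide neighborhood of [4] is
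$$\mathcal N(\rho)=\{x\text{ interior}:\ \omega(w(x))\ge\rho\}.$$
The *margin* of $w$ is $m(w)=\min\{1,\,2\ln(\omega(w)/\rho)\}$, and the margin of a point $x$ is $m(w(x))$. We also put
$$K=\frac{4\sqrt{1+2\kappa}}{\rho}.$$

We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$. A hypothesis $A\ll B$ means that $A/B$ is at most a sufficiently small absolute constant. Within a proof, $A\ll B$ means that $A/B$ can be made as small as needed by reducing the constants in such hypotheses. The constants hidden in $\lesssim$ are not affected by this reduction. The constants in $\mathcal O(\cdot)$ may depend on $\rho$ and on the order of scaling $r$, and on nothing else.

## 3 The search mapping and its second order behavior

For $p=(p_x,p_s)\in\mathbb R^{2n}$ we define three vectors in $\mathbb R^n$:
$$Ep=p_x+p_s,\qquad Q(p)=p_xp_s,\qquad [p]=|p_x|+|p_s|.$$
At an interior point $x$, a displacement $\Delta x$ has the scaled form and the local norm
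$$V_x\Delta x=\Big(\frac{\Delta x}{x},\ \frac{\nabla f(x)\Delta x}{f(x)}\Big),\qquad \|\Delta x\|_x=\|V_x\Delta x\|.$$
Let $\mathcal V_x$ be the range of $V_x$, a subspace of dimension $n$. The search mapping sends $p\in\mathcal V_x$ to the point $x(e+p_x)$, and $s$ is then recomputed from $f$, as in [4]. Define the remainder $g_x(p)$ by
$$f(x(e+p_x))=f(x)\,(e+p_s+g_x(p)).$$
Then
$$\frac{w(x(e+p_x))}{w(x)}=e+Ep+Q(p)+(e+p_x)\,g_x(p).\tag{2}$$

We first study the term $Q(p)$. Our starting point is a variant of [7, Lemma 3.4].

**Lemma 3.1** *If $x\in\mathcal N(\rho)$ and $p\in\mathcal V_x$, then $\|p\|\le K\,\big\|\big(|Ep|-\tfrac12[p]\big)_+\big\|$.*

*Proof:* Choose $t\in[-\frac12,\frac12]^n$ such that $b=Ep-t[p]$ satisfies $|b|=(|Ep|-\frac12[p])_+$. Then $b=u+u'$ with $u=\alpha p_x$, $u'=\alpha'p_s$ and $\alpha,\alpha'\in[\frac12,\frac32]^n$. Put $w=w(x)$ and $\nu=w/(\alpha\alpha')$. If $p=V_x\Delta x$, then $\nu uu'=\Delta x\,(\nabla f(x)\Delta x)$. Since $u_iu_i'\le b_i^2/4$, Condition 2.2 gives $\sum\nu_iu_iu_i'\ge-\kappa\sum\nu_ib_i^2$. Therefore
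$$\tfrac13w_{\min}\|p\|^2\le\sum\nu_i(u_i^2+u_i'^2)\le(1+2\kappa)\sum\nu_ib_i^2\le4(1+2\kappa)\,w_{\max}\|b\|^2,$$
and the lemma follows from $w_{\min}\ge\rho^2w_{\max}$. ∎

In particular, $E:\mathcal V_x\to\mathbb R^n$ is bijective. We denote its inverse by $H_x$, or simply $H$. Computing $Hb$ amounts to solving a Newton system, and $\|Hb\|\le K\|b\|$.

The next lemma adapts the path weights of Ma et al. [8], which rest on Rump's bound for cycle products [14]. We add a node that represents the Euclidean norm, and give a full proof.

**Lemma 3.2** *Let $x\in\mathcal N(\rho)$. There is a vector $\mu\ge e$, computable in $\mathcal O(n^3)$ operations, such that for all $b\in\mathbb R^n$ and all $j$*
$$[Hb]\le\|b\|\,\mu,\qquad \mu_j[He_j]\le12\mu,\qquad \mu_j\|He_j\|\le144K.$$

*Proof:* Consider the seminorms $N_0(p)=\|p\|/K$ and $N_i(p)=[p]_i$ for $1\le i\le n$. Let $U_0$ be the unit sphere of $\mathbb R^n$ and let $U_j=\{\pm e_j\}$ for $j\ge1$. In the complete digraph with loops on $\{0,\dots,n\}$, give the arc $j\to i$ the weight
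$$G_{ij}=\max\{N_i(Hb):\ b\in U_j\}.$$
The weight of a walk is the product of its arc weights. Let $\Gamma$ be the largest geometric mean of the arc weights on a cycle. Since $[He_i]_i\ge1$, we have $\Gamma\ge1$. We claim that $\Gamma<12$.

Let $\nu_i\ge1$ be the largest weight of a walk ending at $i$ for the arc weights $G/\Gamma$, the empty walk included. Then $G_{ij}\nu_j\le\Gamma\nu_i$ for all $i,j$. Equality holds along a simple cycle $i_1\to\dots\to i_k\to i_{k+1}=i_1$ that attains $\Gamma$. Choose $b^l\in U_{i_l}$ attaining $G_{i_{l+1}i_l}$, and put $t_l=3^l\nu_{i_l}$ for $1\le l\le k$. Then
$$N_i(t_lHb^l)\le3^l\,\Gamma\nu_i\quad\text{for all }i,\text{ with equality for }i=i_{l+1}.$$
Every seminorm satisfies $\max_\pm N(p\pm q)\ge N(q)$. Hence we can choose the signs of $b^k,b^{k-1},\dots,b^1$, in this order, so that
$$N_{i_{j+1}}\Big(\sum_{l\ge j}t_lHb^l\Big)\ge3^j\,\Gamma\nu_{i_{j+1}}\qquad(1\le j\le k).$$
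Let $b=\sum_lt_lb^l$ and $p=Hb$. As $\sum_{l<j}3^l<3^j/2$, we get $N_{i_{j+1}}(p)\ge3^j\Gamma\nu_{i_{j+1}}/2$. Consequently $N_{i_j}(p)\ge\Gamma t_j/6>0$ for $1\le j\le k$.

Suppose that $\Gamma\ge12$, so that $t_j\le N_{i_j}(p)/2$. The terms of $b$ with $i_j\ne0$ lie on distinct coordinates, so their sum is at most $[p]/2$ in absolute value. There is at most one other term, and its norm is at most $\|p\|/(2K)$. Lemma 3.1 now gives $\|p\|\le\|p\|/2$, which is impossible because $p\ne0$. This proves the claim.

For the arc weights $G/12$, every cycle thus has weight less than one. For $i\ge1$ let $\mu_i$ be $12$ times the largest weight of a path from $0$ to $i$. Then $\mu_i\ge G_{i0}\ge1$ and $G_{ij}\mu_j\le12\mu_i$. Closing the path to a cycle gives $G_{0j}\mu_j\le144$. These are the three stated inequalities. Finally, $G_{i0}$ is the larger of the norms of the sum and the difference of rows $i$ and $n+i$ of $H$. So $\mu$ is obtained from $H$ by a shortest path computation. ∎

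From now on $\chi$ denotes either of the two numbers $\sqrt n$ and $K^{1/3}$.

**Lemma 3.3** *If $x\in\mathcal N(\rho)$ and $p\in\mathcal V_x$, then $\|HQ(p)\|\lesssim\chi K\,\|Ep\|\,\|p\|$.*

*Proof:* By homogeneity we may assume that $\|Ep\|=1$, so that $\|p\|\le K$. Let $\xi\ge0$ and $|h|\le\xi[p]$. We show that
$$\|Hh\|\le144K\|\xi\|_1\qquad\text{and}\qquad\|Hh\|\le24K^{5/3}\|\xi\|_\infty.\tag{3}$$
The first bound follows from $\|Hh\|\le\sum_j\xi_j\mu_j\|He_j\|$ and Lemma 3.2.

For the second we may assume that $\|\xi\|_\infty=1$. Put $q=Hh$ and $\eta=K^{-2/3}/4$. For $t\in[\eta/2,\eta]$ let $I(t)$ be the set of indices with $[p+tq]_i<2\eta[p]_i$. Outside $I(t)$ we have $|th_i|\le[p+tq]_i/2$. Hence Lemma 3.1 gives
$$\|p+tq\|\le K\Big(1+\Big(\eta^2\sum_{i\in I(t)}[p]_i^2\Big)^{1/2}\Big).$$
If $i\in I(t)$, then $\eta[q]_i>(1-2\eta)[p]_i\ge[p]_i/2$. If also $i\in I(t')$, then
$$|t-t'|\,[q]_i<4\eta[p]_i<8\eta^2[q]_i.$$
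Thus each index belongs to $I(t)$ on at most a fraction $16\eta$ of the interval $[\eta/2,\eta]$. The mean value of $\eta^2\sum_{I(t)}[p]_i^2$ is therefore at most $32\eta^3K^2=1/2$. So $\|p+tq\|\le2K$ for some $t$, and $\|q\|\le3K/t\le24K^{5/3}$. This proves (3).

Now take $h=Q(p)$ and $\xi=|p_x|$. The first bound in (3) settles the case $\chi=\sqrt n$. For $\chi=K^{1/3}$, split $h$ and $\xi$ according to whether $\xi_i$ exceeds $K^{-1/3}\|\xi\|$. The large part of $\xi$ has $1$-norm at most $K^{1/3}\|\xi\|$. Apply the first bound to this part and the second bound to the rest. ∎

To handle the term $g_x(p)$ we assume from here on the following condition, which is Condition 3.2 of [4].

**Condition 3.4** *There are $\rho\in(0,1)$, $\Theta>0$ and $\gamma\ge0$ with the following property. If $x\in\mathcal N(\rho)$, $s=f(x)$, $\Delta s=\nabla f(x)\Delta x$ and $\|x^{-1}\Delta x+s^{-1}\Delta s\|\le1$, then*
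$$\big\|(x/s)^{1/2}\big(f(x+\theta\Delta x)-f(x)-\theta\Delta s\big)\big\|\le\gamma\theta^2\,\big\|(x/s)^{1/2}\Delta s\big\|\qquad(0<\theta\le\Theta).$$

We use the abbreviations
$$\bar\gamma=\gamma/\rho,\qquad\beta=1+\bar\gamma,\qquad\Lambda=(\chi+\bar\gamma)K,$$
and note that $\beta K\le\Lambda\le\beta\chi K$. Taking $\theta=\|Ep\|$ and $\theta\Delta x=xp_x$ in Condition 3.4, we obtain
$$\|g_x(p)\|\le\bar\gamma\,\|Ep\|\,\|p\|\qquad\text{for }x\in\mathcal N(\rho),\ p\in\mathcal V_x,\ \|Ep\|\le\Theta.\tag{4}$$
In this section (4) is used only as $p\to0$. We pass to finite steps by Schwarz's classical convexity argument.

**Lemma 3.5** *Let $\varphi$ be a $C^1$ curve in a Euclidean space, defined on a compact interval. Suppose that at every inner point $t$*
$$\limsup_{\tau\to0}\ \tau^{-2}\|\varphi(t+\tau)-\varphi(t)-\tau\varphi'(t)\|\le M.$$
*Then $\varphi'$ is Lipschitz continuous with constant $2M$.*

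*Proof:* Let $u$ be a unit vector and $M'>M$. Near each inner point, the function $\psi(t)=\langle u,\varphi(t)\rangle+M't^2$ lies strictly above its tangent, except at the point itself. So $\psi$ minus an affine function never has an inner local maximum, and $\psi$ is convex. The monotonicity of $\psi'$, for all $u$ and all $M'>M$, gives the result. ∎

**Lemma 3.6** *There is an absolute constant $c_0>0$ with the following property. Let $z\in\mathcal N(\rho)$ have margin at least $m>0$, and put*
$$\delta=c_0m/\beta,\qquad\mathcal B=\{x:\ \|x-z\|_z\le\delta\}.$$

(i) *Every $x\in\mathcal B$ lies in $\mathcal N(\rho)$, the components of $x/z$ and $f(x)/f(z)$ lie in $[0.9,1.1]$, and $\frac12\|\cdot\|_z\le\|\cdot\|_x\le2\|\cdot\|_z$.*

(ii) *If $x\in\mathcal B$, $p\in\mathcal V_x$ and $x(e+p_x)\in\mathcal B$, then $\|g_x(p)\|\lesssim\bar\gamma\,\|p\|\,(\|Ep\|+\|p\|^2)$.*

*Proof:* (i): Put $F(x)=f(x)/f(z)$. We measure its Jacobian as an operator from $\|\cdot\|_z$ to $\|\cdot\|$, so that $\|\nabla F(z)\|\le1$. Let $\mathcal B'\subseteq\mathcal B$ be the largest concentric ball on which $\|\nabla F(x)-\nabla F(z)\|\le1/4$. On $\mathcal B'$ we have $\|x/z-e\|\le\delta$ and $\|F(x)-e\|\le5\delta/4$. For small $c_0$, the quantity $2\ln\omega(w(x))$ thus differs from its value at $z$ by at most $6\delta\le m$. All assertions of (i) follow for $x\in\mathcal B'$.

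It remains to show that $\mathcal B'=\mathcal B$. Let $\varrho(x,y)=F(y)-F(x)-\nabla F(x)(y-x)$. Applying (4) and Lemma 3.5 on segments gives $\|\varrho(x,y)\|\lesssim\bar\gamma\|y-x\|_z^2$ for $x,y\in\mathcal B'$. Now use the identity
$$(\nabla F(y)-\nabla F(x))h=\varrho(x,y+h)-\varrho(y,y+h)-\varrho(x,y)$$
with $\|h\|_z=\|y-x\|_z$. It shows that $\nabla F$ is locally Lipschitz in the interior of $\mathcal B'$, with a constant $\lesssim\bar\gamma$. Hence $\|\nabla F(x)-\nabla F(z)\|\lesssim\bar\gamma\delta\le c_0$ on $\mathcal B'$. For small $c_0$ the left side is at most $1/8$, so the continuity of $\nabla F$ forces $\mathcal B'=\mathcal B$.

(ii): By (i), $\|p\|\le4\delta$. For $t\in[0,1]$ put $x_t=x(e+tp_x)$ and $\sigma(t)=f(x_t)/f(x)$. Then $\sigma'(0)=p_s$. Let $\eta=\max_t\|\sigma'(t)-p_s\|$. The scaled direction of the segment at $x_t$ is
$$p^t=\Big(\frac{p_x}{e+tp_x},\ \frac{\sigma'(t)}{\sigma(t)}\Big).$$
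By (i) we have $\|p^t\|\le4\|p\|$, and hence $\|\sigma'\|\lesssim\|p\|$ and $\|\sigma-e\|\lesssim\|p\|$. Moreover,
$$Ep^t=\frac{Ep+p_x(\sigma-e)+tp_x\sigma'+(\sigma'-p_s)}{(e+tp_x)\,\sigma},$$
so $\|Ep^t\|\lesssim\|Ep\|+\|p\|^2+\eta$. From (4) at $x_t$ and Lemma 3.5 we get
$$\eta\lesssim\bar\gamma\|p\|\,(\|Ep\|+\|p\|^2+\eta).$$
Since $\bar\gamma\|p\|\le4c_0$, the last term can be absorbed on the left. Finally, $\|g_x(p)\|=\|\sigma(1)-e-p_s\|\le\eta$. ∎

In the next lemmas $z$, $m$, $\delta$ and $\mathcal B$ are as in Lemma 3.6. We fix a *target* $\bar w>0$ and define the residual, its norm and the length of the Newton step by
$$b(x)=\frac{\bar w}{w(x)}-e,\qquad a(x)=\|b(x)\|,\qquad d(x)=\|H_xb(x)\|\le Ka(x).$$
The *Newton point* of $x$ is $x^N=x(e+p_x)$ with $p=H_xb(x)$.

**Lemma 3.7** *Let $\|x-z\|_z\le3\delta/4$ and $Ka(x)\ll\delta$. Then there is exactly one interior point $\bar x$ with $w(\bar x)=\bar w$, and $\|\bar x-x\|_z\lesssim Ka(x)$.*

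*Proof:* By (2), $\nabla w(y)\Delta x=w(y)\,EV_y\Delta x$. The vector field $y\mapsto\nabla w(y)^{-1}(\bar w-w(x))$ is therefore continuous on $\mathcal B$, and its $\|\cdot\|_z$-norm is $\lesssim Ka(x)$. By Peano's theorem it has an integral curve that starts at $x$ and stays in $\mathcal B$ up to time one. The end point is the required $\bar x$.

For uniqueness, recall that $P_*(\kappa)$ matrices have nonnegative principal minors [7]. If the Jacobian of a differentiable mapping has this property on a rectangle, the mapping is a $P_0$-function there (Moré and Rheinboldt [10]). This means that for $y\ne y'$ there is an $i$ with $y_i\ne y_i'$ and $(y_i-y_i')(f_i(y)-f_i(y'))\ge0$. For interior points it follows that $w_i(y)\ne w_i(y')$. ∎

The following lemma is the basis for the correctors. It locates a point near $x^N$ at which the error caused by the term $Q$ has been removed.

**Lemma 3.8** *Let $\|x-z\|_z\le\delta/2$, write $a=a(x)$ and $d=d(x)$, and suppose that $\Lambda a\ll m$. Then there is a point $\tilde x$ with $\|\tilde x-z\|_z\le3\delta/4$ such that*

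(i) $\|\tilde x-x^N\|_z\lesssim\chi Kad$ *and* $a(\tilde x)\lesssim\bar\gamma ad$,

(ii) $\|\bar x-\tilde x\|_z\lesssim\bar\gamma Kad$ *and* $d\le4\|\bar x-x\|_z$.

*Proof:* We may assume that $a>0$. Note that $d\le Ka\le\Lambda a/\beta\ll\delta$. Consider the second order differential equation
$$V_y\,y''=-2H_yQ(p),\qquad p=V_y\,y',\qquad y(0)=x,\quad y'(0)=x^N-x.$$
It expresses $y''$ as a continuous function of $(y,y')\in\mathcal B\times\mathbb R^n$, so it has a local $C^2$ solution. Put $W(t)=w(y(t))/w(x)$. Then $W'=W\,Ep$ and $W'(0)=b(x)$.

Let $[0,t_1]\subseteq[0,1]$ be an interval on which
$$\|y'\|_z\le4d,\qquad\|W'\|\le2a.\tag{5}$$
At $t=0$ these inequalities hold with a factor two to spare. On the interval we have $\|y-x\|_z\le4d\le\delta/4$, $\|p\|\lesssim d$ and $\|Ep\|\lesssim a$. Lemma 3.3 gives
$$\|y''\|_z\lesssim\chi Kad.\tag{6}$$
For fixed $t$, the scaled increment $q=V_{y(t)}(y(t+\tau)-y(t))$ equals $\tau p-\tau^2HQ(p)+o(\tau^2)$. Hence $Eq+Q(q)=\tau Ep+o(\tau^2)$. By (2),
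$$W(t+\tau)-W(t)-\tau W'(t)=W(t)(e+q_x)\,g_{y(t)}(q)+o(\tau^2).$$
Now (4) and Lemma 3.5 yield
$$\|W'(t)-b(x)\|\lesssim\bar\gamma ad.\tag{7}$$

Since $\chi Ka+\bar\gamma d\le\Lambda a\ll1$, the bounds (6) and (7) show that (5) holds strictly. The solution therefore continues to $t=1$ with (5)–(7) valid. Put $\tilde x=y(1)$. Integrating (6) and (7), and using $b(\tilde x)=(e+b(x)-W(1))/W(1)$, we obtain (i).

As $a(\tilde x)\le a$, Lemma 3.7 applies at $\tilde x$ and gives the first part of (ii). It follows that $\|\bar x-x^N\|_z\lesssim\Lambda ad$, and thus $\|\bar x-x^N\|_z\le d/4$. Together with $\|x^N-x\|_z\ge d/2$, this gives the second part. ∎

## 4 Affine scaling algorithms with correctors

### 4.1 Construction of the algorithm

Fix an order of scaling $r>0$. We let the affine scaling step act on the target, as in the target-following methods of [3]:
$$\bar w\ \leftarrow\ \bar w\Big(e-\theta\,\frac{\bar w^{\,r}}{\|\bar w^{\,r}\|}\Big).\tag{8}$$
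If $w(x)$ equals the old target, the Newton step for the new target is $\theta$ times the affine scaling direction of order $r$ in [4].

The correctors use a regularized form of $H_y$. For $y\in\mathcal N(\rho)$ and $\lambda\ge0$ let
$$H_y^\lambda b=\operatorname{argmin}\big\{\|Ep-b\|^2+\lambda^2\|p\|^2:\ p\in\mathcal V_y\big\}.$$
This operator is linear, and $H_y^0=H_y$. After one factorization it can be applied in $\mathcal O(n^2)$ operations.

The algorithm has two variants. In Variant I we take $\chi=K^{1/3}$, and in Variant II we take $\chi=\sqrt n$. Given a point $x$, put
$$R=\chi K\,a(x)\,d(x),\qquad\lambda_1=\frac{\bar\gamma}{\chi K}+\beta R,\qquad\lambda_2=\frac{\bar\gamma}{\chi K}+\bar\gamma\beta R^2.\tag{9}$$
A *round* leads from $x$ to a point $x^+$ as follows.

1. *Predictor.* Let $y=x^N$.

2. *First corrector.* Let $\hat y=y(e+p_x)$ with $p=H_y^{\lambda_1}b(y)$. In Variant I the round ends with $x^+=\hat y$.

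3. *Second corrector (Variant II).* Compute the vector $\mu$ of Lemma 3.2 at $\hat y$, and put
$$\tau=\frac1{48(1+12K\lambda_2)},\qquad\mathcal C=\{q\in\mathbb R^{2n}:\|q\|_1\le\tau\},\qquad\Psi(q)=H_{\hat y}^{\lambda_2}\big(b(\hat y)-Q(q)\big).$$
With $\bar\mu=(\mu,\mu)$, let $\Pi(p)=\operatorname{sign}(p)\,(|p|-t\bar\mu)_+$, where $t\ge0$ is the least number for which this vector lies in $\mathcal C$. It can be found by sorting. Starting from $q^0=0$, compute $q^{j+1}=\Pi(\Psi(q^j))$ for $0\le j<J=\lceil2\log_2K\rceil$. The round ends with $x^+=\hat y(e+p_x)$, where $p=\Psi(q^J)$.

The loop in step 3 does not evaluate $f$. A round thus needs a bounded number of evaluations of $f$ and $\nabla f$, a bounded number of factorizations, and $\mathcal O(n^3+n^2\ln K)$ arithmetic operations in all.

The basic step size is
$$\theta_*=\frac{c}{(1+r)T},\qquad T=\begin{cases}\Lambda+(\Lambda\beta\chi^2K^4)^{1/4}&\text{in Variant I},\\[2pt]\Lambda+(\Lambda\bar\gamma\beta\chi^3K^6)^{1/6}&\text{in Variant II},\end{cases}\tag{10}$$
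where $c$ is a sufficiently small absolute constant. The algorithm is given in Figure 1.

> **Input**
> &emsp;$x^0\in\mathcal N(\rho)$: a starting point with positive margin;
> &emsp;$r>0$: the order of scaling;
> &emsp;$\kappa,\rho,\gamma$: constants for which Conditions 2.2 and 3.4 hold;
> **Parameters**
> &emsp;$\epsilon$: the required precision;
> &emsp;$\theta_*$: the step size (10);
> **begin**
> &emsp;$x:=x^0$; $\bar w:=w(x^0)$;
> &emsp;**while** $x^Tf(x)>\epsilon$ **do**
> &emsp;&emsp;$\theta:=\theta_*\,m(\bar w)$;
> &emsp;&emsp;update $\bar w$ by (8);
> &emsp;&emsp;**while** $a(x)>\theta/2$ **do** perform a round and set $x:=x^+$;
> &emsp;**end**
> **end.**

Figure 1: Affine scaling with correctors. An *iteration* is one pass through the outer loop.

### 4.2 Convergence of the correctors

We begin with two properties of $H^\lambda=H_y^\lambda$. Let $\tilde p\in\mathcal V_y$, $\zeta\in\mathbb R^n$ and $p=H^\lambda(E\tilde p+\zeta)$. Comparing the minimizer $p$ with $\tilde p$ gives
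$$\|Ep-E\tilde p-\zeta\|^2+\lambda^2\|p\|^2\le\|\zeta\|^2+\lambda^2\|\tilde p\|^2.$$
Consequently,
$$\|\tilde p\|\lesssim R\ \text{ and }\ \|\zeta\|\lesssim\lambda R\quad\Longrightarrow\quad\|p\|\lesssim R\ \text{ and }\ \|E(p-\tilde p)\|\lesssim\lambda R.\tag{11}$$
Taking $\zeta=0$ and $\tilde p=Hh$, we also get
$$\|H^\lambda h\|\le\|Hh\|,\qquad\|h-EH^\lambda h\|\le\lambda\|Hh\|.\tag{12}$$
Both statements are trivially true for $\lambda=0$.

**Lemma 4.1** *Let $x$ satisfy the hypotheses of Lemma 3.8. Then $y,\hat y\in\mathcal B$, and*
$$\|\hat y-\tilde x\|_z\lesssim R,\qquad a(\hat y)\lesssim\lambda_1R=\bar\gamma ad+\beta R^2.$$

*Proof:* We have $R\le\Lambda ad\ll\delta$. Hence $\beta R\le1$, and every point at distance $\lesssim R$ from $\tilde x$ lies in $\mathcal B$. Let $u$ be such a point and put $\tilde p=V_u(\tilde x-u)$, so that $\|\tilde p\|\lesssim R$. We have
$$e+b(u)=(e+b(\tilde x))\,\frac{w(\tilde x)}{w(u)}.$$
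By (2), Lemma 3.6 and Lemma 3.8(i), it follows that
$$b(u)=E\tilde p+Q(\tilde p)+\zeta,\qquad\|\zeta\|\lesssim\bar\gamma ad+\bar\gamma R(\|E\tilde p\|+R^2).\tag{13}$$
In particular, $\|Q(\tilde p)+\zeta\|\lesssim\lambda_1R$. In the same way, every $p\in\mathcal V_u$ with $\|p\|\lesssim R$ satisfies
$$a(u(e+p_x))\lesssim\|b(u)-Ep-Q(p)\|+\bar\gamma R(\|Ep\|+R^2).\tag{14}$$

By Lemma 3.8(i) we may take $u=y$. Apply (11) with $Q(\tilde p)+\zeta$ in the role of $\zeta$. The first corrector $p$ then satisfies $\|p\|\lesssim R$ and $\|b(y)-Ep\|\lesssim\lambda_1R$. The lemma follows from (14). ∎

The second corrector replaces the quadratic term in this bound by a cubic one.

**Lemma 4.2** *In Variant II, let $x$ satisfy the hypotheses of Lemma 3.8 and let $\Lambda\lambda_2R\ll1$. Then $x^+\in\mathcal B$, and*
$$\|x^+-\tilde x\|_z\lesssim R,\qquad a(x^+)\lesssim\lambda_2R+R/K,\qquad\text{where }\lambda_2R=\bar\gamma ad+\bar\gamma\beta R^3.$$

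*Proof:* We work at $u=\hat y$ and write $\lambda=\lambda_2$ and $b=b(\hat y)$. Let $\tilde p$ and $\zeta$ be as in (13). Since $\bar\gamma R\le1$, we have
$$\bar\gamma R\lambda_1\le\lambda\le\lambda_1.\tag{15}$$
Lemma 4.1 and (13) give $\|E\tilde p\|\lesssim\lambda_1R$. Substituting this back into (13), we obtain $\|\zeta\|\lesssim\lambda R$.

Because $\chi=\sqrt n$, we have $\sqrt nR\le(\Lambda a)^2\ll1$ and $\sqrt nK\lambda R\le\Lambda\lambda R\ll1$. Hence $\sqrt nR\ll\tau$. So every vector of Euclidean norm $\lesssim R$ belongs to $\mathcal C$, and in particular $\tilde p\in\mathcal C$.

*The iteration is a contraction.* Put $\|p\|_\mu=\|p/\bar\mu\|_\infty$. By Lemma 3.2, $\|p\|_\mu\le\|p\|$ for all $p$, and $\|p\|_\mu\le\|Ep\|$ for $p\in\mathcal V_{\hat y}$. For $q,q'\in\mathcal C$, the vector $h=Q(q)-Q(q')$ satisfies
$$|h|\le\tfrac12[q+q']\,\mu\,\|q-q'\|_\mu,$$
and $\frac12[q+q']$ has $1$-norm at most $\tau$. Lemma 3.2 therefore gives
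$$\|Hh\|_\mu\le12\tau\|q-q'\|_\mu,\qquad\|Hh\|\le144K\tau\|q-q'\|_\mu.\tag{16}$$
We have $H^\lambda h=Hh-H(h-EH^\lambda h)$. By (12) and (16),
$$\|\Psi(q)-\Psi(q')\|_\mu=\|H^\lambda h\|_\mu\le\|Hh\|_\mu+\lambda\|Hh\|\le\tfrac14\|q-q'\|_\mu.$$
Among the vectors at $\|\cdot\|_\mu$-distance at most $t$ from $p$, the vector $\operatorname{sign}(p)(|p|-t\bar\mu)_+$ has the least $1$-norm. So the number $t$ in the definition of $\Pi(p)$ is the distance from $p$ to $\mathcal C$, which is a $1$-Lipschitz function of $p$. It follows that $\Pi$ is $2$-Lipschitz for $\|\cdot\|_\mu$ and is the identity on $\mathcal C$. Thus $\Pi\circ\Psi$ contracts $\mathcal C$ with factor $1/2$. Let $q^*$ be its fixed point.

*The fixed point is short and has a small residual.* Since $\Psi(\tilde p)=H^\lambda(E\tilde p+\zeta)$, (11) gives
$$\|\Psi(\tilde p)\|\lesssim R,\qquad\|\Psi(\tilde p)-\tilde p\|_\mu\le\|E(\Psi(\tilde p)-\tilde p)\|\lesssim\lambda R.\tag{17}$$
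Furthermore,
$$\|q^*-\tilde p\|_\mu\le2\|\Psi(q^*)-\tilde p\|_\mu\le\tfrac12\|q^*-\tilde p\|_\mu+2\|\Psi(\tilde p)-\tilde p\|_\mu,$$
so $\|q^*-\tilde p\|_\mu\lesssim\lambda R$. For $h=Q(q^*)-Q(\tilde p)$, (16) now gives $\|Hh\|\lesssim K\tau\lambda R\le R$. By (12) and (17), the vector $\Psi(q^*)=\Psi(\tilde p)-H^\lambda h$ has norm $\lesssim R$. It therefore lies in $\mathcal C$, and $q^*=\Psi(q^*)$. Consequently,
$$b-Eq^*-Q(q^*)=\zeta+E(\tilde p-\Psi(\tilde p))-(h-EH^\lambda h).$$
Each of the three terms on the right has norm $\lesssim\lambda R$. As $\|b\|\lesssim\lambda_1R$, we also get $\|Eq^*\|\lesssim\lambda_1R$.

*The computed vector is close to the fixed point.* We have $\|q^J-q^*\|_\mu\le2^{-J}\|q^*\|_\mu\lesssim R/K^2$. By (12) and (16), the vector $p=\Psi(q^J)$ satisfies $\|p-q^*\|\lesssim R/K$. Hence
$$\|p\|\lesssim R,\qquad\|b-Ep-Q(p)\|\lesssim\lambda R+R/K,\qquad\|Ep\|\lesssim\lambda_1R+R/K.$$
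The lemma follows from (14) and (15). ∎

We can now analyze the inner loop. We do not claim that $a(x)$ decreases in every round. The quantity that decreases is the product $a(x)d(x)$.

**Lemma 4.3** *Let $z\in\mathcal N(\rho)$ have margin at least $m>0$, let $\theta=2m\theta_*$, and suppose that $a(z)\le2\theta$. Then the inner loop started at $z$ evaluates $f$ only in $\mathcal B$, and it stops after $\mathcal O(\ln\ln(16+\kappa))$ rounds. One round suffices in Variant I if $\bar\gamma\ge K^{5/6}$, and in Variant II if $\gamma=0$.*

*Proof:* Let $x_0=z,x_1,\dots$ be the successive points, with associated quantities $a_j$, $d_j$ and $R_j$. Let $\lambda(R)$ stand for $\lambda_1$ in Variant I and for $\lambda_2$ in Variant II. This is a nondecreasing function of $R$. Put $\eta_j=\Lambda\,\lambda(R_j)R_j$.

We have $T\theta\le2cm$ and $R_0\le4\chi K^2\theta^2$. By (9) and (10),
$$\Lambda a_0\lesssim cm,\qquad R_0/K\lesssim c\theta,\qquad\eta_0\lesssim(T\theta)^2+(T\theta)^4+(T\theta)^6\lesssim cm.\tag{18}$$
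Lemma 3.7 gives $\|\bar x-z\|_z\ll\delta$.

We show by induction that, as long as the loop continues,
$$\|x_j-z\|_z\le\delta/2,\qquad\Lambda a_j\lesssim cm,\qquad R_j\le R_0,$$
with a constant independent of $j$. Suppose that this holds for $j$. Then $\eta_j\le\eta_0$. For small $c$, Lemmas 3.8, 4.1 and 4.2 apply and give
$$\|x_{j+1}-\bar x\|_z\lesssim R_j+\bar\gamma Ka_jd_j=\Lambda a_jd_j\ll\delta,\qquad a_{j+1}\lesssim\frac{\eta_j}{\Lambda}+c\theta.\tag{19}$$
In particular, $\|x_{j+1}-z\|_z\le\delta/2$. If the loop does not stop at $x_{j+1}$, then $a_{j+1}>\theta/2$, and the term $c\theta$ can be absorbed. This leaves
$$\Lambda a_{j+1}\lesssim\eta_j\le\eta_0\lesssim cm.\tag{20}$$
So Lemma 3.8(ii) applies at $x_{j+1}$, and with (19) it yields $d_{j+1}\lesssim\Lambda a_jd_j$. Hence there is an absolute constant $C\ge1$ such that
$$R_{j+1}=\chi Ka_{j+1}d_{j+1}\le C\eta_jR_j.$$
For small $c$ we have $C\eta_0\le m/2$. Thus $R_{j+1}\le R_j$, and the induction is complete.

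The last display and the monotonicity of $\lambda$ give $\eta_{j+1}\le C\eta_j^2$. Hence $C\eta_j\le(m/2)^{2^j}\le m\,2^{-2^j}$. If the loop does not stop at $x_{j+1}$, then (20) and $a_{j+1}>m\theta_*$ imply
$$2^{2^j}\lesssim\frac1{\Lambda\theta_*}=\frac{(1+r)T}{c\Lambda}.$$
Each of $\bar\gamma$, $\beta$ and $\chi$ is at most $\Lambda/K$, so $T\le2\Lambda K^{1/4}$ in both variants. The bound on the number of rounds follows.

By (19), one round suffices whenever $\lambda(R_0)R_0\lesssim c\theta$. In Variant II with $\gamma=0$ we have $\lambda=0$. In Variant I with $\bar\gamma\ge K^{5/6}$ we use $\theta\le2c/(\bar\gamma K)$ and $\beta\le2\bar\gamma$ to obtain
$$\lambda(R_0)R_0\lesssim\bar\gamma K\theta^2+\beta\chi^2K^4\theta^4\lesssim c\theta\,(1+K^{5/3}/\bar\gamma^2)\le2c\theta.\qquad∎$$

### 4.3 The complexity of the algorithms

Let $w^0=w(x^0),w^1,\dots$ be the targets, and put $m_k=m(w^k)$ and $\theta_k=\theta_*m_k$. We assume that $0<\epsilon<(x^0)^Tf(x^0)$ and define
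$$L=1+\ln\frac{(x^0)^Tf(x^0)}{\epsilon}+\ln\frac1{m_0}.$$

**Lemma 4.4** *The margins $m_k$ are nondecreasing, and $e^Tw^k\le\epsilon/2$ for some $k=\mathcal O(\sqrt n\,TL)$.*

*Proof:* Write $w=w^k$, $\omega=\omega(w)$ and $\pi=w^r/\|w^r\|$. Then $\pi_{\max}\ge1/\sqrt n$ and $\pi_{\min}=\omega^{2r}\pi_{\max}$. Since $\theta_k(1+r)\le1$, the function $t\mapsto t-\theta_kt^{1+r}/\|w^r\|$ increases on $[0,w_{\max}]$. So (8) preserves the order of the components, as in [4, Lemma 4.4], and
$$2\ln\frac{\omega(w^{k+1})}{\omega}=\ln\frac{1-\theta_k\pi_{\min}}{1-\theta_k\pi_{\max}}\ge\frac{\theta_k(1-\omega^{2r})}{\sqrt n}\ge0.\tag{21}$$
Let $m_*=\min\{1,\ln(1/\rho)\}$. If $m_k<m_*$, then $\omega^2<\rho$, and (21) gives
$$m_{k+1}\ge\min\Big\{1,\ m_k\Big(1+\frac{\theta_*(1-\rho^r)}{\sqrt n}\Big)\Big\}.$$
Thus $m_k\ge m_*$ after $\mathcal O(\sqrt n\,T(1+\ln(1/m_0)))$ updates. No update increases a component of the target. Each later update multiplies every component by at most $1-\theta_*m_*\rho^{2r}/\sqrt n$. ∎

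This brings us to the main result.

**Theorem 4.5** *Let Conditions 2.2 and 3.4 hold, let $r>0$, and let $x^0\in\mathcal N(\rho)$ have margin $m_0>0$. Then the algorithm of Figure 1 evaluates $f$ and $\nabla f$ only in $\mathcal N(\rho)$. It stops at a point $x\in\mathcal N(\rho)$ with $x^Tf(x)\le\epsilon$ after*

(i) $\mathcal O\Big(\big[\gamma\sqrt{n\bar\kappa}+(1+\gamma)^{1/2}\,n^{1/2}\,\bar\kappa^{3/4}\big]L\Big)$ *iterations in Variant I,*

(ii) $\mathcal O\Big(\big[\gamma\sqrt{n\bar\kappa}+n\,\bar\kappa^{1/2}+\gamma^{1/6}(1+\gamma)^{1/3}\,n^{5/6}\,\bar\kappa^{7/12}\big]L\Big)$ *iterations in Variant II.*

*Each iteration consists of $\mathcal O(\ln\ln(16+\kappa))$ rounds. The implied constants depend only on $\rho$ and $r$.*

*Proof:* Let $x^k$ be the point after $k$ iterations. We claim that $x^k\in\mathcal N(\rho)$ and that $h^k=w^k/w(x^k)-e$ satisfies $\|h^k\|\le\theta_k/2$. This is clear for $k=0$.

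If the claim holds for $k$, then the margin of $x^k$ is at least $m_k-2\theta_k\ge m_k/2$. With $\pi$ as in the proof of Lemma 4.4, the residual of $x^k$ for the target $w^{k+1}$ is $h^k(e-\theta_k\pi)-\theta_k\pi$. Its norm is at most $2\theta_k$. So Lemma 4.3 applies with $z=x^k$ and $m=m_k/2$. It bounds the number of rounds, keeps all evaluations in $\mathcal N(\rho)$, and gives $\|h^{k+1}\|\le\theta_k/2\le\theta_{k+1}/2$. This proves the claim.

It follows that $(x^k)^Tf(x^k)\le2e^Tw^k$. By Lemma 4.4, the algorithm stops after $\mathcal O(\sqrt n\,TL)$ iterations. Inserting $\Lambda\le\beta\chi K$ under the roots in (10), we find
$$T\le\bar\gamma K+K^{4/3}+\beta^{1/2}K^{3/2}\qquad\text{in Variant I},$$
$$T\le\bar\gamma K+\sqrt nK+\bar\gamma^{1/6}\beta^{1/3}n^{1/3}K^{7/6}\qquad\text{in Variant II}.$$
Since $K=\mathcal O(\bar\kappa^{1/2})$, these are the stated bounds. ∎

**Corollary 4.6** *Let the hypotheses of Theorem 4.5 hold.*

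(i) *If Variant I is used for $\bar\kappa\le n^2$ and Variant II otherwise, the number of iterations is*
$$\mathcal O\Big(\Big[\gamma\sqrt{n\bar\kappa}+\sqrt{1+\gamma}\,\min\big\{n^{1/2}\bar\kappa^{3/4},\ n^{5/6}\bar\kappa^{7/12}\big\}\Big]L\Big).$$

(ii) *Variant II needs $\mathcal O\big([\gamma\sqrt{n\bar\kappa}+n\,\bar\kappa^{2/3}]L\big)$ iterations.*

(iii) *Variant I needs $\mathcal O\big(\sqrt n\,\max\{\gamma\bar\kappa^{1/2},\bar\kappa\}\,L\big)$ rounds in total.*

*Proof:* (i): The first term of the minimum is at most the second exactly when $\bar\kappa\le n^2$. In the other case $n\bar\kappa^{1/2}\le n^{5/6}\bar\kappa^{7/12}$.

(ii): As $\bar\gamma\beta\le(\Lambda/K)^2$, the sixth root in (10) is at most $(\Lambda\chi K^{4/3})^{1/2}\le\Lambda+\chi K^{4/3}$.

(iii): If $\bar\gamma\ge K^{5/6}$, each iteration has at most one round, and $T\lesssim\bar\gamma K+K^2$. Otherwise $T\lesssim K^{23/12}$, so $T\ln\ln(16+\kappa)=\mathcal O(\bar\kappa)$. ∎

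By (iii), the coefficient of the logarithm in (1) is improved by at least a factor of order $\sqrt n$ for all $\kappa$, $\gamma$ and $\Theta$, even if every round is counted as an iteration.

**Remark 4.7** Theorem 4.6 of [4] also admits a starting point on the boundary of $\mathcal N(\rho)$. One preliminary affine scaling step covers this case. Suppose that $0\le m_0<m_*$, and let $\pi=(w^0)^r/\|(w^0)^r\|$. Take the step $p=-\theta H\pi$ with
$$\theta=\min\Big\{\Theta,\ \frac{c\,(1-\rho^r)}{(1+r)\sqrt n\,K(K+\bar\gamma)}\Big\}.$$
Then $\|p\|\le K\theta$, and $\|g_{x^0}(p)\|\le\bar\gamma K\theta^2$ by (4). So the new point is interior. By (2), its vector of products is $w^0(e-\theta\pi+\zeta)$ with $\|\zeta\|\lesssim K(K+\bar\gamma)\theta^2$. For small $c$, (21) shows that its margin is at least $\theta(1-\rho^r)/(2\sqrt n)$. Hence Theorem 4.5 and Corollary 4.6 extend to every $x^0\in\mathcal N(\rho)$, with $\ln(nK\beta(1+1/\Theta))$ in place of $\ln(1/m_0)$.

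**Remark 4.8** For an affine mapping we have $\gamma=0$. Variant II then needs $\mathcal O(n\bar\kappa^{1/2}L)$ rounds, so the exponent of $\kappa$ in [8] is retained. Note that a round is more expensive than the single linear system counted in [8].

## 5 On the smoothness condition

Condition 3.4 is stated in [4] for all displacements, although the analysis there needs it only for those generated by the algorithm. We use it for all directions. On the other hand, outside Remark 4.7 we use (4) only as $p\to0$. Theorem 4.5 and Corollary 4.6 therefore remain valid if $\Theta$ depends on $x$ and has no positive lower bound on $\mathcal N(\rho)$.

The term $\gamma\sqrt{n\bar\kappa}$ in our bounds has the same dependence on $\gamma$ and $\kappa$ as the middle term of (1). The gain in $\kappa$ thus concerns the range in which $\gamma$ is small compared with $\bar\kappa^{1/2}$. The following example shows that this range contains mappings that are neither affine nor monotone.

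**Example 5.1** Let $n\ge3$, and let $M$ be lower bidiagonal with diagonal entries $1$ and subdiagonal entries $2$. Put $\phi(t)=t+\ln(1+t)$ for $t\ge0$ and $\phi(t)=2t$ for $t<0$. For $q\in\mathbb R^n$ with $q_1=0$ and $q_2\ge0$, define
$$f(x)=M\,(\phi(x_1),x_2,\dots,x_n)^T+q.$$
The Jacobian is $MD$, where $D$ is diagonal with entries in $[1,2]$. As a $P$-matrix, $M$ belongs to some class $P_*(\kappa_0)$ [7]. Hence Condition 2.2 holds with $1+4\kappa=2(1+4\kappa_0)$. Testing Definition 2.1 with
$$D\xi=\big(1,-2,\dots,(-2)^{n-2},-(-2)^{n-2}\big)^T$$
shows that every admissible $\kappa$ satisfies $1+4\kappa\ge4^{n-2}$.

Now let $\rho\in(0,1)$, take $x$ and $\Delta x$ as in Condition 3.4, and let $\theta\le1/2$. Since $\Delta s_1=\phi'(x_1)\Delta x_1$ has the sign of $\Delta x_1$, we have $|\Delta x_1|\le x_1$. On the segment concerned, $|\phi''|\le(1+x_1/2)^{-2}\le1/(2x_1)$. So the Taylor remainder of $f$ is $\varrho\,(1,2,0,\dots,0)^T$ with $|\varrho|\le\theta^2|\Delta s_1|/4$. From $s_2\ge2s_1$ and $x\in\mathcal N(\rho)$ we get $(x_2/s_2)^{1/2}\le(x_1/s_1)^{1/2}/(2\rho)$. Therefore Condition 3.4 holds with $\Theta=1/2$ and $\gamma=1/(2\rho)$, independently of $n$ and $\kappa$.
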